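# Can Unlearning Expose What Training Hid? Finetuning Convex SGD Can Leak the Deleted Record

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Descent-to-Delete (D2D) unlearns by finetuning on the retained data, while stochastic Rewind-to-Delete (R2D) first returns to an earlier checkpoint. On smooth convex losses, no update can increase the distance between two runs, which suggests that neither method can make a deleted record easier to recover. We show that both can. We construct smooth convex losses on a bounded domain for which the model released after $T$ training steps is already indistinguishable from retraining, and rewinding $\operatorname{polylog}(T)$ steps is almost exact. Yet finetuning for any number of steps from $1$ to $T$ reveals the deleted record, even under Gaussian noise within a polylogarithmic factor of the diameter of the domain. In a second example, it is rewinding that exposes the record. Both follow from a general theorem: SGD on two smooth convex functions can implement any stopping time of its sample sequence, while its noisy iterate reveals only the latest few samples until that time. We also prove that on every smooth convex problem, noise of order $1/\log T$ makes a fixed number of finetuning steps indistinguishable from rewinding. The logarithmic factor therefore cannot be removed.

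## 1 Introduction

The goal of machine unlearning is to erase the effect of some training records at a fraction of the cost of retraining. An unlearning method is *certified* when its output is statistically close to a model trained without those records (Ginart et al., 2019; Guo et al., 2020). The usual proof bounds the distance between the two models and covers it with Gaussian noise.

Mu & Klabjan (2025b) carry out this program for two methods built on plain stochastic gradient descent (SGD). After $T$ training steps, SGD-D2D takes $K$ more steps on the retained data. SGD-R2D takes these steps from iterate $T-K$ instead. Both work on noiseless weights and perturb only what they release. The authors certify rewinding for strongly convex, convex, and nonconvex losses, and descending for strongly convex losses. Their noise bound for convex rewinding improves with every additional step. In their experiments, finetuning sometimes stalls, and attack success is not always monotone in $K$.

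This raises a question that a distance bound cannot settle: *on convex losses, can these algorithms be worse than ignoring the deletion request?* The observer sees one noisy model, the unlearning steps never touch the deleted data, and every step is nonexpansive. It would seem that the worst they can do is nothing.

We show that they can turn a hidden record into a visible one. Convex SGD can store its entire sampling history in a slowly turning vector whose direction is too unpredictable to be located under Gaussian noise. A single further nonexpansive step can then copy any chosen bit of that history into a fixed coordinate. Our contributions are the following.

- We prove that SGD on two smooth convex functions can signal any stopping time within a horizon $H$, by a jump of size $1/\operatorname{polylog}(H)$ in one coordinate. In contrast, full-batch gradient descent moves only $O(1/t)$ at step $t$.
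- We deduce that finetuning can reveal a record that training and rewinding both hide (Table 1), and that the protection offered by rewinding is not monotone in $K$.
- We prove a converse that transfers any certificate for R2D to D2D, without strong convexity or assumptions on the gradient noise. With the other parameters fixed, the noise needed to make the two algorithms indistinguishable is $(\log T)^{-\Theta(1)}$.

**Table 1.** One convex problem with $n$ records, one deleted bit, and noise $\sigma=(\log T)^{-C}$ (Theorem 4.3). Here $q=\operatorname{polylog}(T)$.

| Procedure | Unlearning steps | Outcome |
|---|---|---|
| No unlearning | $0$ | $(2q/n,\,T^{-4})$-certified |
| SGD-R2D | $1\le K\le T$ | $(2q/n,\,T^{-4})$-certified |
| SGD-R2D | $q\le K\le T$ | $(0,\,T^{-4})$-certified |
| SGD-D2D | $1\le K\le T$ | Bit recovered with probability $1-T^{-4}$ |

## 2 Related Work

**Certified unlearning.** Full-batch D2D is due to Neel et al. (2021), and full-batch R2D to Mu & Klabjan (2025a). The closest work to ours is the stochastic analysis of Mu & Klabjan (2025b). Chien et al. (2024) and Koloskova et al. (2025) certify variants of finetuning that inject noise into the updates. Recent work reduces the noise by adapting to the retained set (Heinzler et al., 2026) or to the deleted point (Benarroch et al., 2026). We keep the updates noiseless and ask how much output noise is necessary.

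**Leakage caused by unlearning.** Chen et al. (2021) and Bertran et al. (2024) attack deleted records by comparing the models before and after deletion. Our observer needs only the latter. Siddiqui et al. (2025) find empirically that finetuning an unlearned network on retained data can restore its accuracy on deleted data. Sarmasarkar et al. (2026) audit unlearning algorithms, including R2D, experimentally. We know of no earlier proof that finetuning on a smooth convex loss can destroy a guarantee that the trained model satisfied.

**Storing information in iterates.** SGD on nonconvex losses can simulate general algorithms (Abbe & Sandon, 2020) and can record a likelihood ratio in its last iterate (Annamalai, 2024). Schliserman et al. (2025) encode the training set in the iterates of convex problems that are not uniformly smooth. These constructions have expansive updates at their disposal, which smoothness and convexity together exclude (Hardt et al., 2016). For a fixed problem of our kind, the law of the iterates converges (Hermer et al., 2022). Our examples depend on the horizon, so there is no conflict.

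**Techniques.** We use convex interpolation (Rockafellar, 1966; Taylor et al., 2017) and the second moment method for Gaussian mixtures (Ingster & Suslina, 2003). The idea of turning a vector by many small projections at little loss appears in Hundal (2004). Representing a string by a weighted sum over its ancestors resembles the tree embedding of Bourgain (1986).

## 3 Algorithm

Let $\mathcal D$ be a dataset of $n$ records, $Z\subset\mathcal D$ a deletion request, and $\mathcal D'=\mathcal D\setminus Z$. A projected SGD (PSGD) step on a dataset draws a batch $\mathcal B_t$ of $b$ records uniformly with replacement and sets
$$\theta_t=\Pi_{\mathcal C}\Big(\theta_{t-1}-\frac{\eta}{b}\sum_{z\in\mathcal B_t}\nabla\ell(z;\theta_{t-1})\Big).$$
We compare four procedures. Each starts from $\theta_0\in\mathcal C$ and releases its last iterate plus independent noise $\xi\sim\mathcal N(0,\sigma^2I)$.

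- **Training:** $T$ steps on $\mathcal D$.
- **Retraining:** $T$ steps on $\mathcal D'$.
- **SGD-R2D:** $T-K$ steps on $\mathcal D$, then $K$ steps on $\mathcal D'$.
- **SGD-D2D:** $T$ steps on $\mathcal D$, then $K$ steps on $\mathcal D'$.

The last two are the algorithms of Mu & Klabjan (2025b), with projection applied to both. Rewinding with $K=0$ releases the trained model.

**Definition 3.1.** Random vectors $X,Y$ are *$(\varepsilon,\delta)$-indistinguishable* if $\mathbb P[X\in A]\le e^\varepsilon\mathbb P[Y\in A]+\delta$ for every measurable $A$, and likewise with $X$ and $Y$ exchanged. A procedure is *$(\varepsilon,\delta)$-certified for $Z$* if its release and that of retraining are $(\varepsilon,\delta)$-indistinguishable.

We write $\theta[1]$ for the first coordinate of $\theta$ and $\mathrm{TV}$ for total variation distance. Logarithms are natural. The letter $C$ denotes an absolute constant that may differ between statements.

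## 4 Analyses

All results concern the following class of problems.

**Assumption 4.1.** Each $\ell(z;\cdot)$ is convex and $L$-smooth on $\mathbb R^d$, the step size satisfies $\eta\le1/L$, and $\mathcal C$ is closed and convex with diameter at most $D$.

Our main tool programs SGD using only two kinds of record, $z=0$ and $z=1$.

**Theorem 4.2.** *Let $H$ be sufficiently large, and let $\tau\in\{1,2,\dots,\infty\}$ be any stopping time of a binary sequence $z_1,z_2,\dots$. There are a dimension $d$, a point $\theta_0$, and convex, $1$-smooth, $3$-Lipschitz losses $\ell(0;\cdot),\ell(1;\cdot)$ with the following properties. Run PSGD with $\eta=b=1$ on $\mathcal C=[0,1]\times\{y\in\mathbb R^{d-1}:\|y\|\le1\}$, using any independent samples with $\mathbb P[z_t=1]\in[\frac13,\frac23]$.*

1. *With probability at least $1-H^{-5}$, for all $t\le H$,*
$$\theta_t[1]=0\ \text{ if }t<\tau,\qquad \theta_t[1]\ge(\log H)^{-C}\ \text{ if }t\ge\tau .$$
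2. *Let $\sigma\ge H^{-1/3}$ and $q=\lceil6\sigma^{-2}+(\log H)^C\rceil$. There is a map $\psi:\{0,1\}^q\to\mathbb R^d$, independent of the sampling probabilities, such that for $H/2\le t\le H$,*
$$\mathrm{TV}\big(\theta_t+\xi,\ \psi(z_{t-q+1},\dots,z_t)+\xi\big)\le\mathbb P[\tau\le t]+3H^{-5}.$$

*Proof.* See Appendices A.3–A.5.

The proof assigns a vector to every typical history and then finds convex losses whose gradient steps follow this assignment. The vector has $O(\log\log H)$ components. A component that turns at speed $1/k$ loses only about $1/k^2$ of a stored difference per step, so it can remember for much longer than $k$ steps. It hands its contents to a slower component, and so on. Beyond a polylogarithmic scale each handover costs a constant factor, so the total cost is polylogarithmic. At time $\tau$ we shrink the slow components slightly. This contraction leaves room for a jump in the first coordinate.

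### 4.1 SGD-D2D: Descending Can Expose the Deleted Record

Let $n\ge3$ be odd. Let $\mathcal D'$ contain $(n-1)/2$ zeros and $(n-1)/2$ ones, and let $Z$ consist of one further record $s\in\{0,1\}$.

**Theorem 4.3.** *Let $T$ be sufficiently large, with $T\ge80n^2\log T$. There is a problem satisfying Assumption 4.1 with $L=\eta=b=1$ and $D=3$, whose losses and initial point do not depend on $s$, such that the following hold. Let $T^{-1/3}\le\sigma\le(\log T)^{-C}$ and $q=\lceil6\sigma^{-2}+(\log T)^C\rceil$.*

1. *If $n\ge2q$, then SGD-R2D is $(2q/n,T^{-4})$-certified for $Z$ for every $0\le K\le T$. In particular, so is the trained model.*
2. *If $q\le K\le T$, then SGD-R2D is $(0,T^{-4})$-certified for $Z$.*
3. *For every $1\le K\le T$, thresholding the first coordinate of the SGD-D2D release recovers $s$ with probability at least $1-T^{-4}$. For $s=1$, SGD-D2D is not $(3\log T,\frac12)$-certified for $Z$.*

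*Part 3 also holds for all smaller $\sigma$.*

*Proof.* See Appendix A.6.

The releases for $s=0$ and $s=1$ are distinguishable from each other, so the failure does not depend on using retraining as the reference. It does depend on finetuning the noiseless weights. If finetuning started from the noisy release, part 1 and post-processing would keep $s$ hidden.

### 4.2 SGD-R2D: Rewinding Is Not Monotone

A different stopping time detects the switch from $\mathcal D$ to $\mathcal D'$.

**Theorem 4.4.** *Let $n,T,\sigma,q$ be as in Theorem 4.3, with $T$ even, $n\ge2q$, and $s=1$. There is another problem of the same kind for which the trained model is $(2q/n,T^{-4})$-certified for $Z$, but SGD-R2D with $K=T/2$ is not $(3\log T,\frac12)$-certified for $Z$.*

*Proof.* See Appendix A.6.

This is consistent with the convex bound of Mu & Klabjan (2025b), which prescribes far more noise on this problem. Their bound decreases with $K$, but the actual privacy loss need not.

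### 4.3 Transferring a Certificate from Rewinding to Descending

Noise of order $D$ hides everything. The next result shows that the noise level in Theorem 4.3 cannot be raised to that order.

**Theorem 4.5.** *Suppose Assumption 4.1 holds, $n\ge2$, $1\le K\le T$, $\varepsilon,\delta\in(0,1)$, and $\sqrt T\ge C\varepsilon^{-2}\log(2/\delta)$. Let*
$$\sigma\ge\frac{\Sigma\sqrt{2\log(1.25/\delta)}}{\varepsilon},\qquad \Sigma=\frac{32\,DKb\log n}{\log T}.$$
*Then for every deletion request, the releases of SGD-D2D and SGD-R2D are $(2\varepsilon,4\delta)$-indistinguishable.*

*Proof.* See Appendix A.7.

At this noise level, an $(\varepsilon',\delta')$ certificate for rewinding thus gives a $(2\varepsilon+\varepsilon',\,4e^{\varepsilon'}\delta+e^{2\varepsilon}\delta')$ certificate for descending. The proof hides the $K$ extra steps inside a stretch of training where the same batch happens to be drawn many times in a row.

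**Corollary 4.6.** *Fix an odd $n\ge3$, $K\ge1$, $b=1$, $D=3$, and $\varepsilon,\delta\in(0,\frac12]$. Let $\sigma^*(T)$ be the infimum of the noise levels that make SGD-D2D and SGD-R2D $(\varepsilon,\delta)$-indistinguishable on all problems satisfying Assumption 4.1, in all dimensions. For large $T$,*
$$(\log T)^{-C}\le\sigma^*(T)\le O(1/\log T).$$

*Proof.* The upper bound is Theorem 4.5. For the lower bound, take the problem of Theorem 4.3 with $s=1$. The proof of that theorem shows that D2D exceeds the threshold with probability at least $1-T^{-4}$, and R2D with probability at most $T^{-4}$. ∎

For full-batch gradient descent, Lemma A.2 gives $O(1/T)$ instead. The slow rate is therefore caused by sampling.

## 5 Conclusion

Convex unlearning steps cannot separate two runs further, but they can move an existing difference into a direction that an observer knows to inspect. As a result, finetuning can reveal a record that both training and rewinding conceal, and the worst-case noise needed to prevent this is within polylogarithmic factors of the size of the domain. A guarantee established for the noisy trained model must be established again after unlearning from its noiseless weights.

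## Impact Statement

Our examples are worst-case constructions rather than attacks on deployed systems. They show that auditing a model before a deletion does not vouch for the model released afterward.

## A Proofs

### A.1 Overview

Appendix A.2 reduces the design of convex losses to a family of inequalities. Appendix A.3 builds components that remember the sample sequence, and Appendix A.4 assembles them to prove part 1 of Theorem 4.2. Appendix A.5 proves part 2. Appendix A.6 derives the consequences for unlearning, and Appendix A.7 proves the converse.

We list binary sequences $u=(u_0,u_1,\dots)$ with the *most recent* sample first. Write $u^{(i)}=(u_i,u_{i+1},\dots)$, $u^-=u^{(1)}$, and $u[i,j)=(u_i,\dots,u_{j-1})$. Thus $u^-$ is the history one step earlier. Let $\lambda(u,v)$ be the first index at which $u$ and $v$ differ, with $\lambda(u,u)=\infty$.

A *register* assigns to each sequence $u$ a vector $x(u)$ in a Hilbert space and a real *potential* $h(u)$. Its *mass* is $\sup\|x(u)\|^2$ over the sequences under consideration. For $u\ne v$ with $u_0=v_0$, its *slack* is
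$$S(u,v)=h(v)-h(u)+\langle x(u)-x(u^-),\,x(v)-x(u)\rangle .$$
All statements about slack refer to such pairs, and we abbreviate $\lambda=\lambda(u,v)$. Giving a register *weight* $w$ means replacing it by $(\sqrt w\,x,wh)$, which multiplies mass and slack by $w$. Slacks add under orthogonal direct sums.

### A.2 Helper Lemmas

**Lemma A.1.** *Suppose a register has nonnegative slack on a finite set $\mathcal W$ of sequences. Then there are convex $1$-smooth functions $f_0,f_1$ such that*
$$x(u^-)-\nabla f_{u_0}(x(u^-))=x(u)\qquad\text{for all }u\in\mathcal W.$$
*All their gradients lie in the convex hull of $0$ and the vectors $x(u^-)-x(u)$, $u\in\mathcal W$.*

*Proof.* If no $u\in\mathcal W$ has $u_0=z$, take $f_z=0$. Otherwise let
$$g_z(y)=\max_{u\in\mathcal W,\ u_0=z}\big\{h(u)+\langle x(u^-)-x(u),\,y-x(u)\rangle\big\}.$$
Nonnegative slack says that at $y=x(v)$ the maximum is attained by $u=v$. Hence $x(v^-)-x(v)\in\partial g_z(x(v))$, that is, $\operatorname{prox}_{g_z}(x(v^-))=x(v)$. Let $f_z$ be the Moreau envelope of $g_z$. It is convex and $1$-smooth, and $\nabla f_z(y)=y-\operatorname{prox}_{g_z}(y)\in\partial g_z(\operatorname{prox}_{g_z}(y))$. ∎

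**Lemma A.2.** *Under Assumption 4.1, let $F$ be the PSGD update for a fixed batch. Then $F$ is nonexpansive, and $\|F^{r+K}(x)-F^r(x)\|\le2DK/r$ for all $x\in\mathcal C$ and $r\ge1$.*

*Proof.* Nonexpansiveness is standard (Hardt et al., 2016). Let $f$ be the batch loss and $x_j=F^j(x)$. Projected gradient descent satisfies
$$f(x_j)-\min_{\mathcal C}f\le \frac{D^2}{2\eta j},\qquad f(x_j)-f(x_{j+1})\ge\frac{\|x_{j+1}-x_j\|^2}{2\eta}$$
(Beck & Teboulle, 2009, Theorem 3.1 and Lemma 2.3). Step lengths are nonincreasing, so summing from $j$ to $r$ gives $(r-j+1)\|x_{r+1}-x_r\|^2\le D^2/j$. Take $j=\lceil r/2\rceil$. Every step from $x_r$ onward then has length at most $2D/r$. ∎

### A.3 Memory Registers

The first register distinguishes histories that differ very recently.

**Lemma A.3.** *For every integer $M\ge1$, there is a scalar register of mass at most $(8/7)^2$, depending only on $u[0,M)$, with $S\ge64^{-M}$ if $\lambda<M$ and $S=0$ otherwise.*

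*Proof.* Set $x(u)=\sum_{i<M}8^{-i}u_i$ and $h(u)=4(x(u)-u_0)^2-x(u)^2/2$. Then $x(u^-)=8(x(u)-u_0)+8^{1-M}u_M$. With $\Delta=x(v)-x(u)$, we obtain
$$S=\tfrac72\Delta^2-8^{1-M}u_M\Delta .$$
If $\lambda\ge M$, then $\Delta=0$. Otherwise $|\Delta|\ge\frac67 8^{1-M}$, so $S\ge2\Delta^2\ge64^{-M}$. ∎

The next register extends memory from about $k$ steps to about $N$ steps. Fix integers with $2k\le N\le k^2/100$, and let $\rho=e^{-1/N}$. Take orthonormal vectors $e_a$ indexed by the finite binary strings $a$, and define
$$U(u)=\sum_{j>k}\sqrt{(1-\rho)\rho^{\,j-k-1}}\;e_{u[0,j)}.$$
Then $\langle U(u),U(v)\rangle=\kappa(\lambda(u,v))$, where $\kappa(j)=1-\rho^{(j-k)_+}$.

Let $\beta_i=\sqrt{2/k}\,\sin(\pi i/k)$ for $0\le i\le k$, let $\beta_i=0$ otherwise, and put $\dot\beta_i=\beta_i-\beta_{i-1}$. We have
$$\|\beta\|_2=1,\qquad\|\dot\beta\|_2=2\sin\tfrac{\pi}{2k}\le\tfrac\pi k,\qquad\|\beta\|_1\le\sqrt k,\qquad\|\dot\beta\|_1\le\tfrac{\pi}{\sqrt k}.$$
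The *window register* has potential zero and vector
$$y(u)=\sum_{i}\beta_i\,U(u^{(i)}),\qquad\text{so that}\qquad y(u)-y(u^-)=\sum_i\dot\beta_i\,U(u^{(i)}).$$
Call a pair with $\lambda\ge4k$ *periodic* if $u[k,\lambda)$ has a period $P\in\{1,\dots,k\}$.

**Lemma A.4.** *The window register has mass at most $k$ and slack at least $-\pi$. If $\lambda\ge4k$, then $S\ge-\pi\rho^{\lambda-2k}$. If in addition the pair is not periodic, then $S\ge\rho^\lambda/(3N)$.*

*Proof.* The mass is at most $\|\beta\|_1^2\le k$. The slack equals
$$S=\sum_{0\le i,i'\le k}\dot\beta_i\beta_{i'}\Big[\kappa\big(\lambda(u^{(i)},v^{(i')})\big)-\kappa\big(\lambda(u^{(i)},u^{(i')})\big)\Big].\tag{1}$$
Each bracket has absolute value at most $1$, so $S\ge-\pi$.

Let $\lambda\ge4k$. The sequences $u^{(i')}$ and $v^{(i')}$ share their first $\lambda-k$ entries. The two arguments of $\kappa$ in a bracket are therefore equal, or both at least $\lambda-k$. Each bracket thus has absolute value at most $\rho^{\lambda-2k}$, which gives the second bound.

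Suppose the pair is not periodic, and let $i\ne i'$ and $P=|i-i'|$. There is a $j$ with $k\le j<\lambda-P$ and $u_j\ne u_{j+P}$. So the first mismatch between $u^{(i)}$ and $u^{(i')}$ involves only positions of $u$ below $\lambda$, and
$$\lambda(u^{(i)},v^{(i')})=\lambda(u^{(i)},u^{(i')}).\tag{2}$$
Only the diagonal of (1) remains, and its brackets equal $-\rho^{\lambda-k-i}$. Using $2\dot\beta_i\beta_i=\beta_i^2-\beta_{i-1}^2+\dot\beta_i^2$ and summing by parts,
$$S=\frac{\rho^{\lambda-k}}2\Big[(\rho^{-1}-1)\sum_i\beta_i^2\rho^{-i}-\sum_i\dot\beta_i^2\rho^{-i}\Big]\ge\frac{\rho^{\lambda-k}}2\Big[\frac1N-\frac{e^{1/2}\pi^2}{k^2}\Big]\ge\frac{\rho^\lambda}{3N}.\qquad∎$$

Periodic pairs are handled by counting how long the periodic stretch has lasted. Call $u$ *flagged* if $u[k,4k)$ has a period at most $k$, and let
$$R(u)=\inf\{i\ge0:u^{(i)}\text{ is not flagged}\}.$$
Suppose $u$ is flagged with period $P$. Let $j\ge4k$ be the first index with $u_j\ne u_{j-P}$, or $\infty$ if there is none. Then
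$$R(u)=j-4k+1.\tag{3}$$
Indeed, $u^{(i)}$ is flagged for $i\le j-4k$. If the next window $u[j-3k+1,j+1)$ had a period $P'\le k$, we would get $u_j=u_{j-P'}=u_{j-P'-P}=u_{j-P}$, a contradiction.

With $\gamma=\sqrt\rho$, the *counter register* has scalar value $\zeta(u)=\gamma^{R(u)}$ and potential $(\gamma^{-1}-1)\zeta(u)^2/2$.

**Lemma A.5.** *The direct sum of the window register and the counter register, the latter with weight $320N^3$, has mass at most $k^6$ and slack at least $-k^6$. Whenever $\lambda\ge4k$, its slack is at least $\rho^\lambda/(3N)$.*

*Proof.* The counter has mass at most $1$ and slack at least $-2$. Since $N\le k^2/100$, the first two claims follow from Lemma A.4.

Let $\lambda\ge4k$, so that either both of $u,v$ are flagged or neither is. If neither is, the counter has slack $0$. If both are, then $\zeta(u^-)=\zeta(u)/\gamma$, and the counter has slack
$$\tfrac12(\gamma^{-1}-1)(\zeta(u)-\zeta(v))^2\ge0.$$
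Lemma A.4 now settles the non-periodic pairs.

For a periodic pair, the alphabet is binary, so exactly one of $u,v$ breaks the period at index $\lambda$. By (3), the two values of $R$ differ, and the smaller is $\lambda-4k+1\le\lambda-2k$. Since $\gamma^{-1}-1\ge1/(2N)$ and $1-\gamma\ge1/(4N)$, the counter has slack at least $\rho^{\lambda-2k}/(64N^3)$. The total slack is at least $(5-\pi)\rho^{\lambda-2k}\ge\rho^\lambda/(3N)$. ∎

### A.4 Proof of Theorem 4.2, Part 1

**Typical histories.** Let $r=2\lceil20\log H\rceil$. Fix a binary string $\omega$ of length $2H$ whose blocks of length $r/2$ are all distinct, such as a prefix of a de Bruijn sequence. Represent the history at time $0\le t\le H$ by
$$u=(z_t,\dots,z_1,\ \omega,\ 0,0,\dots).$$
Call it *good* if the blocks of length $r$ in $u[0,t+2H)$ are all distinct. Every earlier stage of a good history is good.

Consider two such blocks. If the first half of the more recent one consists of samples, reveal the samples in chronological order. Each of these $r/2$ samples must match an older entry, so the blocks agree with probability at most $(2/3)^{r/2}$. Otherwise, the second halves of both blocks lie in $\omega$ and differ. Hence
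$$\mathbb P[\text{the history at time }H\text{ is not good}]\le(3H)^2(2/3)^{r/2}\le H^{-5}.\tag{4}$$

Distinct histories satisfy $\lambda<H+r<4H$. This is clear if their lengths are equal. If the lengths are $t<t'$, their blocks of length $r$ at position $t'$ are different blocks of $\omega$.

**Scales.** Starting from $H$, apply $k\mapsto\lceil k^{2/3}\rceil$ for as long as the result is at least $2^{20}$. List the values as $k_0<\dots<k_J=H$. Then
$$2^{20}\le k_0\le2^{30},\qquad k_j^{4/3}\le k_{j+1}\le k_j^{3/2},\qquad J=O(\log\log H).$$
Let $j_*$ be the least index with $k_{j_*}\ge\max\{r,\,11\cdot924^J\}$, and write $k_*=k_{j_*}$. For large $H$, we have $1\le j_*<J$ and $k_*=(\log H)^{O(1)}$.

For $0\le j<J$, level $j$ uses $k=k_j$ and $N=4k_{j+1}$, which satisfy $2k\le N\le k^2/100$.

- If $j<j_*$, level $j$ is the register of Lemma A.5, and we set $B_j=k_j^6$.
- If $j\ge j_*$, level $j$ is the window register $y_j$ alone, and we set $B_j=7/k_j$.

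In the second case $k\ge r$. For a good history, the vectors $U(u^{(i)})$, $0\le i\le k$, are then orthonormal, and $u[k,4k)$ has no period at most $k$. So good pairs are not periodic, and
$$\|y_j(u)\|=1,\qquad\|y_j(u)-y_j(u^-)\|\le\pi/k_j.\tag{5}$$
By (5) and Lemmas A.4 and A.5, the slack $S_j$ of every level satisfies, on good pairs,
$$S_j\ge-B_j\ \text{ always},\qquad S_j\ge0\ \text{ if }\lambda\ge4k_j,\qquad S_j\ge\frac1{33k_{j+1}}\ \text{ if }4k_j\le\lambda<4k_{j+1}.$$

**Weights.** Take the register of Lemma A.3 with $M=4k_0$, and add level $j$ with weight $w_j$, where
$$s_0=64^{-4k_0},\qquad w_j=\frac{s_j}{4B_j},\qquad s_{j+1}=\frac{w_j}{33k_{j+1}}\le\frac{s_j}2.$$
Call the resulting register $(x,h)$. For a good pair, let $j$ be least with $\lambda<4k_j$. The base register and the levels below $j$ contribute slack at least $s_j$. Each level $i\ge j$ contributes at least $-s_i/4$. Therefore
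$$S(u,v)\ge s_j/2.\tag{6}$$

For $j<j_*$ we have $s_{j+1}\ge s_jk_{j+1}^{-8}$, and $\prod_{j\le j_*}k_j\le k_*^4$. Thus $s_{j_*}\ge s_0k_*^{-32}$, where $s_0$ is bounded below by an absolute constant. For $j\ge j_*$ we have $w_j=w_{j-1}/924$. The mass of $x$ on good histories is at most $(8/7)^2+2s_0<3/2$.

Let $Y=\bigoplus_{j\ge j_*}\sqrt{w_j}\,y_j$ be the slow part of $x$, and let $W=\sum_{j\ge j_*}w_j$. On good histories,
$$\|Y(u)\|^2=W,\qquad\|Y(u)-Y(u^-)\|\le\frac{\pi\sqrt W}{k_*},\qquad\frac{s_{j_*}k_*}{28}\le W\le\frac{s_{j_*}k_*}{14}.\tag{7}$$
Put $\Gamma(u,v)=W-\langle Y(u),Y(v)\rangle\ge0$. If $\lambda\ge4k_*$, choose $j\ge j_*$ with $4k_j\le\lambda<4k_{j+1}$. By (2) and orthonormality,
$$\langle y_j(u),y_j(v)\rangle=\sum_i\beta_i^2\,\kappa(\lambda-i)\le1-e^{-1}.$$
Consequently,
$$\Gamma(u,v)\ge w_j/e\ge924^{-J}W\ge11W/k_*\qquad\text{if }\lambda\ge4k_*.\tag{8}$$

**The jump.** Let $\mathcal W$ be the set of good histories of length $1\le t\le H$ on which $\tau\ge t$. Set $\chi(u)=1$ if $\tau=t$ on $u$, and $\chi(u)=0$ otherwise. Note that $\chi(u^-)=0$ for all $u\in\mathcal W$. We make three changes to the register:

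- replace $Y$ by $(1-\chi/k_*)Y$;
- add a new first coordinate $\chi\sqrt W/k_*$;
- add $4W\chi/k_*^2$ to the potential.

Write $\chi=\chi(u)$, $\chi'=\chi(v)$, and $\dot Y=Y(u)-Y(u^-)$. The slack of a pair in $\mathcal W$ changes by exactly
$$\frac{\chi\,\Gamma(u,v)}{k_*}+\frac{\langle\dot Y,\chi Y(u)-\chi'Y(v)\rangle}{k_*}+\frac{\chi\big(\chi'\langle Y(u),Y(v)\rangle-W\big)}{k_*^2}+\frac{W\chi(\chi'-1)}{k_*^2}+\frac{4W(\chi'-\chi)}{k_*^2}.$$
By (7), this is at least
$$\frac{\chi\,\Gamma(u,v)}{k_*}+\frac W{k_*^2}\big[(4-\pi)\chi'-(7+\pi)\chi\big]\ \ge\ \frac{\chi}{k_*}\Big(\Gamma(u,v)-\frac{11W}{k_*}\Big).$$
If $\lambda\ge4k_*$, the change is nonnegative by (8). If $\lambda<4k_*$, the change is at least $-s_{j_*}/k_*$ by (7), while the old slack is at least $s_{j_*}/2$ by (6). Every pair in $\mathcal W$ therefore has new slack at least $s_J/4>0$.

**The losses.** Give the modified register weight $1/2$, so that its vectors lie in $\mathcal C$. Let $\theta_0$ be the vector of the empty history. Take $\mathbb R^d$ to be the span of $\theta_0$, the vectors of $\mathcal W$, all scalar coordinates, and each level's basis vectors $e_a$ with $|a|\le H$. Lemma A.1 supplies losses $\ell(z;\cdot)=f_z$. Their gradients have norm at most $\operatorname{diam}\mathcal C<3$.

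On a good history, PSGD follows the assigned vectors up to time $\min\{\tau,H\}$. Its first coordinate is $0$ before $\tau$. At time $\tau$ it equals
$$\sqrt{W/2}\,/k_*\ge(\log H)^{-C}.$$
By the last claim of Lemma A.1, every gradient of either loss has a nonpositive first coordinate. Since $\mathcal C$ is a product, the first coordinate of the iterate never decreases afterward. Together with (4), this proves part 1. ∎

### A.5 Proof of Theorem 4.2, Part 2

In this section, $x$ denotes the register without the jump, with weight $1/2$ and first coordinate zero. If the history $u$ at time $t$ is good and $\tau>t$, then $\theta_t=x(u)$. Also, $\|x(u)\|\le1$ for good $u$.

Let $M_1=\lceil3\sigma^{-2}+40\log H\rceil$. Let $x^\circ$ be obtained from $x$ by setting to zero all coordinates $e_a$ with $|a|>M_1$.

We first check that $x^\circ$ depends only on recent samples. A window register survives only if $k<M_1$, and what survives depends only on $u[0,2M_1)$. On good histories every counter has $R(u)<r$, since otherwise (3) would give two equal blocks of length $r$. Replacing $R$ by $\min\{R,r\}$ therefore changes nothing on good histories, and makes all scalar registers depend only on $u[0,4k_*+r)$. This defines a map $\psi$ of the last $q$ samples that agrees with $x^\circ$ on good histories.

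Now let $u,u'$ be independent histories of length $t$, each conditioned to be good. Let $\mathcal L$ and $\mathcal L^\circ$ be the densities of $x(u)+\xi$ and $x^\circ(u)+\xi$ relative to $\mathcal N(0,\sigma^2I)$. In $L^2$ of that measure, the densities of $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ have inner product $e^{\langle y,y'\rangle/\sigma^2}$. Since $\langle x(u),x^\circ(u')\rangle=\langle x^\circ(u),x^\circ(u')\rangle$, we obtain
$$\|\mathcal L-\mathcal L^\circ\|_2^2=\mathbb E\Big[e^{\langle x(u),x(u')\rangle/\sigma^2}-e^{\langle x^\circ(u),x^\circ(u')\rangle/\sigma^2}\Big].$$

The integrand is at most $e^{1/\sigma^2}$. It vanishes unless $u[i,i+M_1)=u'[i',i'+M_1)$ for some $i,i'\le k_{J-1}$. These blocks consist entirely of samples, because $k_{J-1}+M_1=O(H^{2/3})$ and $t\ge H/2$. Allowing a factor of $2$ for the conditioning,
$$\|\mathcal L-\mathcal L^\circ\|_2^2\le2H^2(2/3)^{M_1}e^{1/\sigma^2}\le2H^{-14}.$$
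The two conditioned laws are therefore within total variation $H^{-7}$. By (4), passing back to $\theta_t$ costs at most $\mathbb P[\tau\le t]+H^{-5}$. Removing the conditioning from $\psi$ costs at most $H^{-5}$. ∎

### A.6 Proofs of Theorems 4.3 and 4.4

Set $H=2T$. A sample from $\mathcal D'$ equals $1$ with probability $\frac12$, and a sample from $\mathcal D$ with probability $\frac12+\frac{2s-1}{2n}$. All four procedures are thus runs covered by Theorem 4.2.

Call a block of samples *heavy* if its mean exceeds $\frac12+\frac1{4n}$. Consider a block of at least $T/2$ samples drawn from one dataset. By Hoeffding's inequality, except with probability $e^{-T/(16n^2)}\le T^{-5}$, it is heavy exactly when that dataset is $\mathcal D$ and $s=1$.

Let $\alpha$ be the lower bound on the jump in Theorem 4.2. We choose the present constant $C$ so large that $\sigma\le\alpha/\sqrt{40\log T}$ and $q$ is at least the window length in that theorem. Each of the events $\xi[1]>\alpha/2$ and $\xi[1]\le-\alpha/2$ then has probability at most $T^{-5}$.

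**Proof of Theorem 4.3.** Let $\tau=T+1$ if $(z_1,\dots,z_T)$ is heavy, and $\tau=\infty$ otherwise. Rewinding and retraining end at time $T<\tau$. By Theorem 4.2, each of their releases is within total variation $3H^{-5}$ of $\psi(\text{its last }q\text{ samples})+\xi$.

If $K\ge q$, these samples have the same law in both procedures, which proves part 2. For arbitrary $K$, their likelihood ratio lies in $[(1-1/n)^q,(1+1/n)^q]\subset[e^{-2q/n},e^{2q/n}]$. When $2q\le n$, this proves part 1 with $\delta=3(1+e)H^{-5}\le T^{-4}$.

Descending ends at a time in $[T+1,H]$. Except with probability $H^{-5}+2T^{-5}\le T^{-4}$, the first coordinate of its release exceeds $\alpha/2$ exactly when $s=1$. For retraining and rewinding, it exceeds $\alpha/2$ with probability at most $T^{-4}$. A $(3\log T,\frac12)$ certificate for $s=1$ would give $1-T^{-4}\le T^{-1}+\frac12$, which is false. This paragraph uses no lower bound on $\sigma$. ∎

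**Proof of Theorem 4.4.** Let $\tau=T$ if the first half of $(z_1,\dots,z_T)$ is heavy and the second half is not. Let $\tau=\infty$ otherwise.

Under both training and retraining, $\mathbb P[\tau\le T]\le T^{-5}$. The argument for part 1 above then applies, with $\delta=(1+e)(T^{-5}+3H^{-5})\le T^{-4}$.

Under rewinding with $K=T/2$, we have $\mathbb P[\tau=T]\ge1-2T^{-5}$. The first coordinate of the release therefore exceeds $\alpha/2$ with probability at least $1-T^{-4}$, against at most $T^{-4}$ for retraining. ∎

### A.7 Proof of Theorem 4.5

We use the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1): for the stated $\sigma$, two fixed points at distance at most $\Sigma$ are $(\varepsilon,\delta)$-indistinguishable after adding $\xi$.

In this section let $r=\lfloor\log T/(8b\log n)\rfloor$. If $K>r$, then $\Sigma\ge D$, and the claim follows by conditioning on both noiseless outputs. So assume $1\le K\le r$. Then $2DK/r\le\Sigma$.

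Fix one ordered batch $\mathcal B$ of indices. It is drawn from $\mathcal D$ with probability $p=n^{-b}\le\frac12$. In a sequence of batches, a *$j$-run* is a stretch of exactly $j$ copies of $\mathcal B$ with a different batch on each side. Let $N_j$ count the $j$-runs.

R2D uses a sequence $w$ of $T-K$ batches from $\mathcal D$, and D2D uses a sequence $w'$ of $T$ such batches. Consider pairs $(w,w')$ in which $w'$ arises by lengthening a marked $r$-run of $w$ to an $(r+K)$-run. We define two measures on these marked pairs.

- Under $\nu$, draw $w$ and lengthen a uniformly chosen $r$-run.
- Under $\nu'$, draw $w'$ and shorten a uniformly chosen $(r+K)$-run.

Outcomes with no such run are discarded. Since $\mathbb P[w']=p^K\mathbb P[w]$,
$$\frac{\nu(w,w')}{\nu'(w,w')}=\frac{N_{r+K}(w')}{p^KN_r(w)}.\tag{9}$$

Let $\mu=(T-K-r-1)(1-p)^2p^r$. For independently drawn batches, $\mathbb EN_r(w)=\mu$ and $\mathbb EN_{r+K}(w')=p^K\mu$. Since $p^{2r}\ge T^{-1/4}$, we have $p^K\mu\ge T^{3/4}/16$. Let $E$ be the set of marked pairs for which both counts are within a factor $1\pm\varepsilon/4$ of these means. On $E$, the ratio (9) lies in $[e^{-\varepsilon},e^\varepsilon]$.

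On every marked pair, $N_{r+K}(w')=N_{r+K}(w)+1$ and $N_r(w)=N_r(w')+1$. Changing the sequence length by $K$ changes either expected count by at most $Kp^r\le1$. Changing one batch changes either count by at most $2$. We apply McDiarmid's inequality to $w$ under $\nu$ and to $w'$ under $\nu'$, with deviation $\varepsilon T^{3/4}/128$. It gives
$$\nu(E),\ \nu'(E)\ \ge\ 1-4\exp\big(-\varepsilon^2\sqrt T/2^{15}\big)\ \ge\ 1-\delta .$$

Fix a marked pair, and give both algorithms the same final $K$ batches from $\mathcal D'$. The two trajectories agree until the marked run. By Lemma A.2, they are within $2DK/r\le\Sigma$ at its end. All later updates are shared and nonexpansive. Conditionally on the pair, the releases are therefore $(\varepsilon,\delta)$-indistinguishable. For any measurable $A$,
$$\mathbb P[\mathrm{D2D}\in A]\le\delta+\sum_{E}e^\varepsilon\nu(w,w')\big(e^\varepsilon\,\mathbb P[\mathrm{R2D}\in A\mid w]+\delta\big)\le e^{2\varepsilon}\,\mathbb P[\mathrm{R2D}\in A]+4\delta .$$
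The reverse inequality is symmetric. ∎

## B Potential Future Directions

We have not determined the exponent in Corollary 4.6. Our constant $C$ is large, as is the value of $T$ at which the construction takes effect. Theorem 4.5 improves on the trivial bound only when $Kb\log n$ is small compared with $\log T$.

The construction uses batch size one, step size $1/L$, and dimension $2^{O(H)}$. For part 1 of Theorem 4.2, polynomial dimension suffices. Each slack is at least $H^{-2}$ and involves only four inner products. A Johnson–Lindenstrauss map into $O(H^7)$ dimensions, applied to all coordinates but the first, preserves these inner products to within $H^{-3}$. Part 3 of Theorem 4.3 and Corollary 4.6 therefore also hold in polynomial dimension. Our proof that the trained model hides the record does not survive this reduction. It would be useful to know whether that property holds in low dimension, and whether the same reversal can occur for losses such as logistic regression.
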